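# The price of least-squares refinement in the Contextual Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun, Tyagi and Biernacki cluster a network with node covariates by repeatedly moving each node to the nearest community center in a weighted least-squares sense. They prove that one choice of weights is optimal under the symmetric Contextual Stochastic Block Model. We determine how much of this optimality can be kept in the general model with $K$ communities. In the worst case, the best diagonal weights attain a fraction $\Theta(\log K/\sqrt K)$ of the optimal error exponent. The best arbitrary weight matrices, one per community, attain a fraction $\Theta((\log K)^{2/3}/K^{1/3})$. The lower bounds on the error hold even if the weights are chosen at each iteration with knowledge of the data and of the true partition. We also show that the variant IR-LS, whose analysis was left open, is strictly suboptimal in the symmetric model, where it can lose an unbounded factor with two communities.

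## 1. Introduction

In the Stochastic Block Model (SBM) with logarithmic degrees, a node is classified through its numbers of neighbors in the different communities. The Contextual Stochastic Block Model (CSBM) adds a Gaussian covariate to these counts. A natural way to combine the two sources is to treat the counts as Gaussian too, and to minimize a weighted sum of squares.

Braun, Tyagi and Biernacki (2022), hereafter BTB, propose this method with three choices of weights: IR-LS, sIR-LS and IR-LSS. They show that IR-LSS has the optimal error exponent under the Contextual Symmetric SBM (CSSBM). For the general model they prove an exponential error bound for sIR-LS, with no matching lower bound. Their experiments show no loss of accuracy relative to likelihood updates. This raises the question of whether a sharper analysis, or better weights, would give optimality in general.

**Our contributions.** The answer is negative, and we find the worst-case loss up to absolute constants.

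- We construct models on which all diagonal weights lose a factor of order $\sqrt K/\log K$ in the exponent. We construct others on which all positive definite weights lose a factor of order $K^{1/3}/(\log K)^{2/3}$. For large $K$, least squares then cannot settle on a partition with fewer than $n^{0.99}$ errors, although exact recovery is possible.
- We show that both factors are tight, by constructing weights for every CSBM. In the diagonal case it suffices to add a pseudo-count to the variances used by IR-LS.
- We show that the original weights can lose an unbounded factor with two communities (IR-LS) or four (sIR-LS, IR-LSS).

**Related work.** Abbe and Sandon (2015) identified the Chernoff–Hellinger (CH) threshold for exact recovery, and Dreveton et al. (2023) extended it to attributed networks. Likelihood-based iterations attain the corresponding exponent in general SBMs (Liu et al., 2026) and in exponential family mixtures (Dreveton et al., 2024). The loss we study is therefore due to the criterion and is not a computational barrier.

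Two lines of work are closest to ours. Zhang (2024) finds the exact exponent of one Euclidean method, spectral clustering followed by $k$-means, in the planted partition model. Dhara et al. (2021, 2022) show that a family of spectral algorithms fails sufficiently near the threshold in two-community censored models. From them we borrow the strategy of exhibiting likely degree profiles that no member of a family classifies correctly. We are not aware of earlier bounds that optimize over community-dependent metrics or determine how the loss grows with $K$.

Our construction of weights uses the design argument of Kiefer and Wolfowitz (1960), and a counting idea that Kushilevitz et al. (1996) used for witness sets. The contraction argument follows the pattern of Lu and Zhou (2016) and Gao and Zhang (2022).

**Notation.** We write $\|v\|_M^2=v^\top Mv$ and $e_k$ for the basis vectors. The Hamming distance is $h(y,z)$. The misclustering rate is $r(y,z)=\min_\sigma h(y,\sigma\circ z)/n$, where $\sigma$ ranges over permutations of $[K]$. "W.h.p." means with probability tending to one as $n\to\infty$, all other parameters being fixed.

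## 2. The statistical framework

Fix $K\ge2$ and $d\ge0$. The labels $z\in[K]^n$ define communities $\mathcal C_k$ with $|\mathcal C_k|/n\to\pi_k>0$.

**The graph** has a symmetric adjacency matrix $A$. The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $Q_{z_iz_j}\log n/n$. The matrix $Q$ is symmetric with positive entries.

**The covariates** are $X_i\sim\mathcal N(\sqrt{\log n}\,m_{z_i},I_d)$, independent of each other and of $A$.

The CSSBM is the case $\pi_k=1/K$, $Q_{aa}=p'$ and $Q_{ab}=q'<p'$ for $a\ne b$.

The *center* of community $a$ is $\theta_a=((\pi_kQ_{ak})_{k\le K},m_a)\in\mathbb R^{K+d}$. We assume that the centers are distinct. With $\psi(u,\theta)=u\log(u/\theta)-u+\theta$, define on $[0,\infty)^K\times\mathbb R^d$ the rate function
$$I_a(x)=\sum_{k\le K}\psi(x_k,\theta_{ak})+\frac12\sum_{k>K}(x_k-\theta_{ak})^2 .$$

**The CH exponent** is
$$D=\min_{a\ne b}\max_{t\in[0,1]}\Big\{\sum_{k\le K}\big(t\theta_{ak}+(1-t)\theta_{bk}-\theta_{ak}^t\theta_{bk}^{1-t}\big)+\frac{t(1-t)}2\|m_a-m_b\|^2\Big\}.$$
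For labels drawn independently from $\pi$, exact recovery is possible if $D>1$ and impossible if $D<1$ (Abbe and Sandon, 2015; Dreveton et al., 2023). Without covariates, the local minimax rate is $n^{-D+o(1)}$ (Liu et al., 2026). We use these facts only to interpret our results.

Put
$$\rho_{ab}^2=\sum_{k\le K}\big(\sqrt{\theta_{ak}}-\sqrt{\theta_{bk}}\big)^2+\tfrac14\|m_a-m_b\|^2,\qquad \rho=\min_{a\ne b}\rho_{ab}.$$
The function of $t$ above is concave and nonnegative, and equals $\rho_{ab}^2/2$ at $t=1/2$. Hence
$$\rho^2/2\le D\le\rho^2. \tag{1}$$

## 3. How should the least-squares criterion be weighted?

### 3.1 The refinement mechanism

Let $y\in[K]^n$ have nonempty classes of sizes $n_k(y)$. The profile of node $i$ and the estimated centers are
$$Y_i(y)=\Big(\Big(\frac{\pi_kn}{n_k(y)\log n}\sum_{j:y_j=k}A_{ij}\Big)_{k\le K},\ \frac{X_i}{\sqrt{\log n}}\Big),\qquad \hat\theta_a(y)=\frac1{n_a(y)}\sum_{i:y_i=a}Y_i(y).$$
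*Weights* are a tuple $M=(M_1,\dots,M_K)$ of positive definite matrices. A *step* $y\to y'$ with weights $M$ is any assignment such that
$$y_i'\in\arg\min_a\|Y_i(y)-\hat\theta_a(y)\|_{M_a}^2\qquad\text{for all }i.$$

We consider two classes: **diag**, where all the $M_a$ are diagonal, and **full**, where they are unrestricted. The factors $\pi_k$ can be absorbed in the weights. In particular, each class of steps is invariant under a common relabeling of $y$ and $y'$.

The three variants of BTB belong to the class diag. Both sIR-LS and IR-LSS use one matrix for all communities. IR-LS uses a plug-in estimate of
$$M_a^{\rm LS}=\Lambda_a^{-1},\qquad \Lambda_a=\operatorname{diag}(\theta_{a1},\dots,\theta_{aK},1,\dots,1).$$

### 3.2 The exponent of a choice of weights

Let $S_a(x)=\|x-\theta_a\|_{M_a}^2$ and
$$E(M)=\min_{a\ne b}\inf\{I_a(x):S_b(x)\le S_a(x)\}.$$
For $\bullet\in\{\mathrm{diag},\mathrm{full}\}$, let $E_\bullet$ be the supremum of $E(M)$ over the class.

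Replacing $(Q,m)$ by $(\lambda Q,\sqrt\lambda\,m)$ multiplies $D$, $\rho^2$ and $E_\bullet$ by $\lambda$. We call this *rescaling*. We will compare the scale-free ratio $E_\bullet/D$ with
$$\tau_{\rm diag}(K)=\frac{\log K}{\sqrt K},\qquad \tau_{\rm full}(K)=\Big(\frac{\log^2K}{K}\Big)^{1/3}.$$

## 4. Theoretical analysis

Section 4.1 relates $E(M)$ to the iterates. Section 4.2 gives the guarantees, and Section 4.3 shows that they cannot be improved. Section 4.4 treats the original weights. Complete proofs are in the supplementary material.

### 4.1 Analysis principle

**Proposition 1.** *Fix weights $M$.*

*(a) If $0<\gamma<E(M)$, there are $\epsilon,\eta>0$ such that w.h.p. the following holds. Every sequence of steps with weights within $\eta$ of $M$, started from $h(z^{(0)},z)\le\epsilon n$, satisfies $r(z^{(t)},z)\le n^{-\gamma}$ for all $t\ge\log_2n$.*

*(b) Suppose that $I_a(x)<\gamma\le1$ and $S_b(x)<S_a(x)$ for some $a,b,x$. Then there is $\eta>0$ such that w.h.p. every step $y\to y'$ with weights within $\eta$ of $M$ and $h(y,z)\le n^{1-\gamma}$ has $r(y',z)>n^{-\gamma}$.*

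In particular, $E(M)>1$ gives exact recovery. The problem thus becomes geometric: the cell where $S_a$ is smallest must contain the set $\{I_a\le\gamma\}$. Roughly, this set is an ellipsoid together with long spikes along the coordinates of small mean. The Gaussian approximation misses the spikes.

### 4.2 Convergence guarantees under the general CSBM

**Theorem 1.** *There is an absolute constant $c>0$ such that every CSBM satisfies*
$$E_{\rm diag}\ge c\,\tau_{\rm diag}(K)\,D,\qquad E_{\rm full}\ge c\,\tau_{\rm full}(K)\,D .$$
*The first bound is attained by*
$$P_a=\operatorname{diag}\Big(\frac1{\theta_{a1}+\rho^2/K},\dots,\frac1{\theta_{aK}+\rho^2/K},1,\dots,1\Big).$$

*Sketch of proof.* A quadratic form that only has to detect $\ell$ linear functionals can be chosen with sensitivity $\sqrt\ell$ to spikes. The matrix $P_a$ corresponds to $\ell=K$. For the second bound, we show that all but fewer than $L$ communities can be separated from the others with $L+K/L$ functionals. The exceptions, which we call hubs, have their scores multiplied by about $L$. Every other community can compensate for this because there are few hubs. Balancing the terms gives $L\asymp1/\tau_{\rm full}(K)$. ∎

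**Remark 1.** These weights depend on the model parameters. Their role is to show that the next theorem is tight.

### 4.3 Lower bound for all weights

**Theorem 2.** *Let $K>256$, $d\ge0$, $D>0$ and $\bullet\in\{\mathrm{diag},\mathrm{full}\}$. Put $\gamma=150\,\tau_\bullet(K)D$. There is a CSBM with equal proportions and CH exponent $D$ for which $E_\bullet\le\gamma$.*

*If moreover $\gamma\le1$, then w.h.p., simultaneously for all weights in the class and all steps $y\to y'$,*
$$\max\{r(y,z),\,r(y',z)\}>n^{-\gamma}.$$

Thus no initialization and no tuning rule produces two consecutive iterates with at most $n^{1-\gamma}$ errors. In particular, the true partition is not a fixed point for any weights. Taking $D=2$ and $K$ large gives $\gamma\le0.01$ in a model where exact recovery is possible.

*Sketch of proof.* One community is a hub. Each of $N\asymp K$ others differs from it by a row of a Hadamard matrix divided by $N$, plus a small spike. The row carries the information, whereas the spike can appear or disappear by chance. Correct classification forces the hub's norm to make the rows long compared with the spikes. By orthogonality, both average squared lengths are fixed multiples of one trace, which gives a contradiction. ∎

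**Corollary 1.** *For $K>256$, with the infimum taken over all CSBMs with $K$ communities,*
$$\inf\frac{E_{\rm diag}}D\asymp\frac{\log K}{\sqrt K},\qquad \inf\frac{E_{\rm full}}D\asymp\frac{(\log K)^{2/3}}{K^{1/3}}.$$

**Remark 2.** The constants are not optimized. The covariates in our examples are uninformative, so the corollary also holds for the ordinary SBM.

### 4.4 Lower bounds for IR-LS, sIR-LS and IR-LSS

**Proposition 2.**

*(a) In every CSSBM with pairwise distinct covariate means, $E(M^{\rm LS})<D$.*

*(b) Over CSSBMs with $K=2$ and $d=1$, the infimum of $E(M^{\rm LS})/D$ is zero.*

*(c) For every $\delta>0$ there is an SBM with $K=4$ in which $E(M)\le\delta D$ whenever $M_1=\dots=M_4$.*

Each proof exhibits a point with $S_b(x)<S_a(x)$, so Proposition 1(b) applies after rescaling. For example, there are two-community CSSBMs in which the covariates alone allow exact recovery, yet IR-LS started at the truth makes polynomially many errors.

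## 5. Future work

Our lower bound concerns scores that are squared distances to the estimated centers. It does not cover scores with community-dependent additive constants, whose worst-case efficiency remains to be determined. It would also be useful to characterize the models for which $E_{\rm full}=D$.

---

# Supplementary Material

Sections A to D prove Proposition 1, Theorem 1, Theorem 2 and Proposition 2, in that order. We will use the elementary relations
$$\psi(u,\theta)\le\frac{(u-\theta)^2}\theta,\qquad \frac v2\log\Big(1+\frac v\theta\Big)\le\psi(\theta+v,\theta)\le v\log\Big(1+\frac v\theta\Big)\quad(v\ge0). \tag{2}$$
The first follows from $\log t\le t-1$. The others follow from $\psi(\theta+v,\theta)=\int_0^v\log(1+u/\theta)\,du$, whose integrand is concave and increasing.

## A. Proof of Proposition 1

Write $Y_i=Y_i(z)$. In this section the constants $C$ may depend on the model.

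**Lemma 1.**

*(i) If $\gamma'>\gamma>0$, then w.h.p. at most $n^{1-\gamma}/2$ nodes have $I_{z_i}(Y_i)\ge\gamma'$.*

*(ii) If $I_a(x)<\gamma\le1$ and $\eta>0$, then w.h.p. at least $3n^{1-\gamma}$ nodes of $\mathcal C_a$ have $\|Y_i-x\|<\eta$.*

*(iii) For each $\eta>0$ there is $\epsilon\in(0,1)$ such that w.h.p. the following holds for all $y$ with $h(y,z)\le\epsilon n$. We have $\max_a\|\hat\theta_a(y)-\theta_a\|\le\eta$, and at most $h(y,z)/2$ nodes have $\|Y_i(y)-Y_i\|>\eta$.*

*Proof.* For $i\in\mathcal C_a$ and every $w$,
$$\frac{\log\mathbb E\,n^{\langle w,Y_i\rangle}}{\log n}\to\sum_{k\le K}\theta_{ak}(e^{w_k}-1)+\sum_{k>K}\Big(w_k\theta_{ak}+\frac{w_k^2}2\Big).$$
The limit is finite and differentiable everywhere, and its Legendre transform is $I_a$. We apply the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). It shows that $\mathbb P(Y_i\in F)$ is at most $n^{-\inf_FI_a+o(1)}$ for closed $F$, and at least $n^{-\inf_FI_a-o(1)}$ for open $F$. Markov's inequality gives (i).

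For (ii), let $\xi_i=\mathbf 1\{\|Y_i-x\|<\eta\}$ for $i\in\mathcal C_a$. Their sum has mean at least $n^{1-I_a(x)-o(1)}\gg n^{1-\gamma}\ge1$. Let $v_{ij}=\operatorname{Var}\mathbb E(\xi_i\mid A_{ij})$. The variables $\xi_i$ and $\xi_j$ are independent given $A_{ij}$, so $\operatorname{Cov}(\xi_i,\xi_j)\le(v_{ij}+v_{ji})/2$. Bessel's inequality gives $\sum_jv_{ij}\le\operatorname{Var}\xi_i$. The variance of the sum is therefore at most twice its mean, and Chebyshev's inequality applies.

For (iii), we use four facts that hold w.h.p.:

- all degrees are at most $C\log n$;
- $\max_i\|Y_i\|\le C$;
- $\max_a\|\hat\theta_a(z)-\theta_a\|\le\eta/2$;
- $\|A-\mathbb EA\|\le C\sqrt{\log n}$.

The first three follow from binomial and Gaussian tail bounds. The last is Theorem 5.2 of Lei and Rinaldo (2015), applied to edge probabilities $O(\log n/n)$.

Let $\mathcal E=\{i:y_i\ne z_i\}$ and $\epsilon\le\min_k\pi_k/4$. Then
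$$\|Y_i(y)-Y_i\|\le C\epsilon+\frac{C(A\mathbf 1_{\mathcal E})_i}{\log n}\le C'\epsilon+\frac{C\,|((A-\mathbb EA)\mathbf 1_{\mathcal E})_i|}{\log n}.$$
The first inequality and the degree bound give $\sum_i\|Y_i(y)-Y_i\|\le C\epsilon n$. Since the $Y_i$ are bounded, $\|\hat\theta_a(y)-\hat\theta_a(z)\|\le C\epsilon$. Take $\epsilon$ so small that this bound and $C'\epsilon$ are at most $\eta/2$. Since $\|(A-\mathbb EA)\mathbf 1_{\mathcal E}\|^2\le C|\mathcal E|\log n$, at most $C|\mathcal E|/(\eta^2\log n)\le|\mathcal E|/2$ profiles move by more than $\eta$. ∎

**Part (a).** Take $\gamma<\gamma'<E(M)$. On the compact set $\{I_a\le\gamma'\}$ we have $S_a<S_b$ for all $b\ne a$. Choose $\eta$ so that these inequalities persist when the point, the centers and the weights move by at most $\eta$. Take $\epsilon$ from Lemma 1(iii).

Let $\beta_n\le n^{1-\gamma}/2$ be the number of nodes counted in Lemma 1(i), and let $h_t=h(z^{(t)},z)$. If $h_t\le\epsilon n$, then $h_{t+1}\le\beta_n+h_t/2\le\epsilon n$. Hence $h_t\le2\beta_n+2^{-t}\epsilon n$ for all $t$. As $h_t$ and $\beta_n$ are integers, $h_t\le2\beta_n$ for $t\ge\log_2n$.

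**Part (b).** Consider the inequality $S_b(x)<S_a(x)$ and the inequalities $S_k(\theta_k)<S_l(\theta_k)$ for $k\ne l$. Choose $\eta$ so that they persist when the point, the centers and the weights move by at most $2\eta$.

Lemma 1(i), applied with a small $\gamma'$, and Lemma 1(iii) give $h(y',z)=o(n)$. Hence $r(y',z)=h(y',z)/n$. By (ii) and (iii), at least $2n^{1-\gamma}$ nodes of $\mathcal C_a$ have $\|Y_i(y)-x\|\le2\eta$, and none of them receives the label $a$. ∎

## B. Proof of Theorem 1

Rescale so that $\rho=1$. Then $D\le1$ by (1). For $0<\gamma\le1/400$ let $B_a=\{I_a\le\gamma\}$. To prove $E(M)\ge\gamma$, it suffices to show that $S_b<S_a$ on $B_b$ for all $a\ne b$.

### B.1 Controlling the noise

**Lemma 2.** *Suppose that $0\preceq G\preceq\Lambda_a^{-1}$ and $G_{kk}\le\ell$ for all $k\le K$. Then on $B_a$,*
$$\|x-\theta_a\|_G\le\phi(\ell):=\inf_{R\ge1}\Big(2\sqrt{R\gamma}+\frac{2\gamma\sqrt\ell}{\log(1+R)}\Big).$$

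*Proof.* Write $v=x-\theta_a=v'+v''$, where $v''$ keeps the coordinates $k\le K$ with $v_k>R\theta_{ak}$. By (2), $\|v''\|_1\le2\gamma/\log(1+R)$. Moreover $\|v''\|_G\le\sqrt\ell\,\|v''\|_1$.

For the other $k\le K$, the second derivative of $\psi(\cdot,\theta_{ak})$ is at least $1/(2R\theta_{ak})$ between $\theta_{ak}$ and $x_k$. So $\psi(x_k,\theta_{ak})\ge v_k^2/(4R\theta_{ak})$. Including the covariate coordinates, we get $\|v'\|_G^2\le\|v'\|^2_{\Lambda_a^{-1}}\le4R\gamma$. ∎

The choice $R=1$ gives $\phi(1)\le5\sqrt\gamma$. Applying the lemma to $G=ww^\top/\lambda^2$ yields
$$\|w\|_{\Lambda_b}\le\lambda\ \text{ and }\ \max_{k\le K}|w_k|\le\lambda\quad\Longrightarrow\quad|\langle w,x-\theta_b\rangle|\le5\lambda\sqrt\gamma\ \text{ on }B_b. \tag{3}$$

For $a\ne b$ define the separating functional
$$w_{ab}=\frac1{\rho_{ab}}\Big(\Big(\frac{\sqrt{\theta_{bk}}-\sqrt{\theta_{ak}}}{\sqrt{\theta_{bk}}+\sqrt{\theta_{ak}}}\Big)_{k\le K},\ \frac{m_b-m_a}4\Big)=-w_{ba}.$$
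It satisfies $\langle w_{ab},\theta_b-\theta_a\rangle=\rho_{ab}\ge1$. Its first $K$ coordinates have modulus at most one, and its norms $\|w_{ab}\|_{\Lambda_a}$ and $\|w_{ab}\|_{\Lambda_b}$ are at most one. By (3),
$$\langle w_{ab},x-\theta_a\rangle\ge\rho_{ab}-\tfrac14\ge\tfrac34\rho_{ab}\quad\text{on }B_b. \tag{4}$$

### B.2 Diagonal weights

We have $\|w_{ab}\|^2_{P_a^{-1}}\le2$. Lemma 2, the bound (4) and the Cauchy–Schwarz inequality give
$$\|x-\theta_a\|_{P_a}\le\phi(K)\ \text{ on }B_a,\qquad \|x-\theta_a\|_{P_a}\ge\rho_{ab}/2\ \text{ on }B_b. \tag{5}$$
Take $\gamma=c\,\tau_{\rm diag}(K)$ with $c=1/400$, and $R=K^{1/4}$. Since $K^{-1/4}\log K\le2$, we get $\phi(K)\le2\sqrt{2c}+8c<1/2$. This proves the first bound.

### B.3 Forms that detect few functionals

**Lemma 3.** *For $T\subset[K]\setminus\{a\}$ there is a matrix $G=G_{a,T}$ such that $0\preceq G\preceq\Lambda_a^{-1}$, $G_{kk}\le|T|$ for all $k\le K$, and*
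$$\|v\|_G^2\ge\tfrac12\langle w_{ab},v\rangle^2\qquad\text{for all }b\in T\text{ and all }v.$$

*Proof.* If $T$ is empty, take $G=0$. Otherwise let the columns of $W$ be a basis of $\operatorname{span}\{w_{ab}:b\in T\}$. For a probability vector $\nu$ on $[K]$, put $\Lambda=\Lambda_a+\operatorname{diag}(\nu,0)$. Choose $\nu$ to maximize $\log\det(W^\top\Lambda W)$, and set
$$G=W(W^\top\Lambda W)^{-1}W^\top .$$

The matrix $\Lambda^{1/2}G\Lambda^{1/2}$ is an orthogonal projection of rank at most $|T|$. Therefore $G\preceq\Lambda^{-1}\preceq\Lambda_a^{-1}$ and $\sum_j\nu_jG_{jj}\le\operatorname{tr}(\Lambda G)\le|T|$. The derivative of the objective in $\nu_k$ is $G_{kk}$, so optimality gives $G_{kk}\le\sum_j\nu_jG_{jj}\le|T|$.

Finally, let $w=w_{ab}$ with $b\in T$. Then $G\Lambda w=w$, so
$$|\langle w,v\rangle|=|(\Lambda w)^\top Gv|\le\|\Lambda w\|_G\|v\|_G=\|w\|_\Lambda\|v\|_G\le\sqrt2\,\|v\|_G .\qquad∎$$

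### B.4 There are few hubs

For $a'\ne a$, say that $a'$ *screens $b$ from $a$* if $\langle w_{aa'},\theta_b-\theta_a\rangle\ge\rho_{aa'}/2$. Every $b\ne a$ screens itself from $a$. Moreover,
$$\langle w_{aa'},\theta_b-\theta_a\rangle+\langle w_{a'a},\theta_b-\theta_{a'}\rangle=\rho_{aa'} .$$
Hence, for every $b$, either $a'$ screens $b$ from $a$, or $a$ screens $b$ from $a'$.

Fix an integer $L\ge1$. Call $a$ *ordinary* if there is a set $T_a\subset[K]\setminus\{a\}$ of size at most $L+K/L$ such that every $b\ne a$ is screened from $a$ by a member of $T_a$. Let $\mathcal H$ be the set of the remaining communities, the *hubs*.

**Lemma 4.** $|\mathcal H|<L$.

*Proof.* Suppose that $\mathcal H'\subset\mathcal H$ has $L$ elements. For $a\in\mathcal H'$, let $V_a$ be the set of communities that no member of $\mathcal H'\setminus\{a\}$ screens from $a$. By the alternative above these sets are disjoint, so $|V_a|\le K/L$ for some $a\in\mathcal H'$. The set $T_a=(\mathcal H'\cup V_a)\setminus\{a\}$ then shows that $a$ is ordinary, a contradiction. ∎

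For a hub $a$ put $T_a=\mathcal H\setminus\{a\}$. For every $a$ define
$$\bar M_a=G_{a,T_a}+\gamma P_a\succ0.$$

**Lemma 5.** *Let $b\ne a$. If some $a'\in T_a$ screens $b$ from $a$, then $\|x-\theta_a\|^2_{\bar M_a}\ge c_0:=1/6400$ on $B_b$.*

*Proof.* If $\rho_{ab}\sqrt\gamma\ge1/40$, the term $\gamma P_a$ suffices by (5).

Otherwise let $w=w_{aa'}$. Since $|w_k|\le1$ for $k\le K$,
$$\|w\|_{\Lambda_b}\le\|w\|_{\Lambda_a}+\|(\Lambda_b^{1/2}-\Lambda_a^{1/2})w\|\le1+\rho_{ab}\le2\rho_{ab}.$$
By (3), $|\langle w,x-\theta_b\rangle|\le10\rho_{ab}\sqrt\gamma\le1/4$ on $B_b$. Screening then gives $\langle w,x-\theta_a\rangle\ge1/4$, and Lemma 3 gives the lower bound $1/32$. ∎

### B.5 Conclusion

Let $\alpha=c_0/80$ and fix an absolute constant $c>0$ with $1000c<\alpha/4$. Take $\gamma=c\,\tau_{\rm full}(K)\le c$ and $L=\lceil1/\gamma\rceil\le2/\gamma$. Note that $K\gamma^3=c^3\log^2K$.

With $R=K^{1/4}$ we have $R\gamma\le3c$, and so $\phi(\ell)^2\le24c+128\gamma^2\ell/\log^2K$. On $B_a$, Lemma 2 therefore gives
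$$\|x-\theta_a\|^2_{\bar M_a}\le\phi(2/\gamma+K\gamma)^2+\gamma\,\phi(K)^2\le48c+\frac{256\gamma}{\log^2K}+256c^3\le1000c<\frac\alpha4. \tag{6}$$
With $R=1$ we also get $\phi(L)^2\le40\gamma$. Define the weights
$$M_a=\bar M_a+\frac\alpha\gamma\,G_{a,\mathcal H}\quad(a\text{ ordinary}),\qquad M_a=\frac1\gamma\,\bar M_a\quad(a\text{ a hub}).$$
Let $x\in B_b$ and $a\ne b$.

*Case 1: $b$ is ordinary.* By (6) and Lemmas 2 to 4, $S_b(x)<\alpha/4+40\alpha<c_0$.

- If $a$ is ordinary, $S_a(x)\ge c_0$ by Lemma 5.
- If $a$ is a hub, $M_a\succeq P_a$, so $S_a(x)\ge1/4$ by (5).

*Case 2: $b$ is a hub.* By (6), $S_b(x)<\alpha/(4\gamma)$.

- If $a$ is a hub, then $b\in T_a$, so $S_a(x)\ge c_0/\gamma$ by Lemma 5.
- If $a$ is ordinary, Lemma 3 and (4) give $S_a(x)\ge9\alpha/(32\gamma)$.

In every case $S_b(x)<S_a(x)$. Hence $E(M)\ge\gamma\ge c\,\tau_{\rm full}(K)D$. ∎

## C. Proof of Theorem 2

### C.1 The model

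Let $N$ be the largest power of two smaller than $K$, so that $N\ge\max(256,K/2)$. Let $H$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$, and satisfies $H^2=NI$. Put
$$U=\operatorname{span}(e_1,\dots,e_N),\qquad u_b=\frac1N\sum_{k\le N}H_{bk}e_k,\qquad s=\begin{cases}2N^{-1/2}&\text{(diag)},\\ 2(N\log N)^{-1/3}&\text{(full)}.\end{cases}$$
In both cases $2/\sqrt N\le s\le1/4$.

Write $0$ for community $K$. Take $\pi_k=1/K$ and all covariate means equal to zero. Let $\theta_{0k}=2/N$ for all $k\le K$, and
$$\theta_b=\theta_0+u_b+se_b\quad(1\le b\le N),\qquad\theta_a=\theta_0+e_a\quad(N<a<K).$$
The matrix $Q_{ak}=K\theta_{ak}$ is symmetric with positive entries, so this is a CSBM. The vectors $\delta_b=\theta_b-\theta_0$, $1\le b\le N$, form a basis of $U$, because $H/N+sI$ has eigenvalues $s\pm N^{-1/2}>0$.

**Separation.** Two rows of $H$ differ in $N/2$ places. Hence, for distinct $b,b'\in[N]$,
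$$\rho_{0b}^2\ge\frac{N-1}N(\sqrt3-\sqrt2)^2,\qquad\rho_{bb'}^2\ge\frac{N/2-2}N(\sqrt3-1)^2 .$$
If a pair contains some $a$ with $N<a<K$, then coordinate $a$ contributes $(\sqrt{1+2/N}-\sqrt{2/N})^2$. All these quantities exceed $2/25$. By (1), the CH exponent $D_0$ of this model is at least $1/25$.

**Test points.** In the full case put $\zeta=\sqrt{s\log N}$, which is at most one because $N\ge256$. For $b,k\in[N]$ with $k\ne b$, we use the following points.

| Point $x$ | Community $a$ | Upper bound on $I_a(x)$ |
|---|---|---|
| $\theta_0+se_b$ | $0$ | $s\log N$ |
| $\theta_0+u_b$ | $b$ | $s$ |
| $\theta_0+u_b+se_k$ (diag) | $b$ | $s+s\log N$ |
| $\theta_0+(1-\zeta)u_b$ (full) | $b$ | $2s+\zeta^2$ |

The bounds follow from (2), because the first $K$ coordinates of every center are at least $1/N$, $\theta_{bb}\ge s+1/N$, and $1+Ns\le N$. All of them are smaller than
$$2s\log N=4\tau_\bullet(N)\le4\sqrt2\,\tau_\bullet(K)\le150\,\tau_\bullet(K)D_0 .$$

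The model in the theorem is this one rescaled by $D/D_0$. Rescaling multiplies the centers, the test points and the values $I_a(x)$ by the same factor. We may therefore take $D=D_0$ in Sections C.2 and C.3, which are deterministic. The test points of community $a$ then lie in the open neighborhood of $\theta_a$ given by
$$O_a=\{x:\ x_k>0\text{ for }k\le K,\ I_a(x)<\gamma\}.$$

### C.2 No weights classify the test points

**Lemma 6.** *Let $\|\cdot\|_a$, $0\le a\le N$, be seminorms on $U$ given by positive semidefinite matrices, which are diagonal in the case diag. Suppose that for each $b\in[N]$ the function $\|x-\theta_b\|_b^2-\|x-\theta_0\|_0^2$ is nonnegative at the test points of $0$ and nonpositive at those of $b$. Then $\|\cdot\|_0$ vanishes on $U$.*

*Proof.* Let $t_a=\sum_{k\le N}\|e_k\|_a^2$. We show that $t_0=0$. The first two test points give
$$s\|e_b\|_0\le\|u_b\|_b,\qquad s\|e_b\|_b\le\|u_b\|_0. \tag{7}$$

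*Full case.* The last test point gives $\|\zeta u_b+se_b\|_b\le\|u_b\|_0$. Together with (7), this implies
$$\zeta s\|e_b\|_0\le\zeta\|u_b\|_b\le2\|u_b\|_0 .$$
Since $\sum_bu_bu_b^\top=I/N$ on $U$, we have $\sum_b\|u_b\|_0^2=t_0/N$. Squaring and summing over $b$ gives $\zeta^2s^2t_0\le4t_0/N$. But $\zeta^2s^2=8/N$, so $t_0=0$.

*Diagonal case.* Here $\|u_b\|_a=\sqrt{t_a}/N$. For $k\ne b$ the third test point gives
$$s\|e_k\|_b\le s\|e_k-e_b\|_b\le\|u_b\|_0+s\|e_k\|_0 .$$
By (7), the resulting bound on $s\|e_k\|_b$ also holds for $k=b$. Taking the $\ell_2$ norm over $k$,
$$s\sqrt{t_b}\le\sqrt{t_0/N}+s\sqrt{t_0}=\tfrac32s\sqrt{t_0}.$$
Now square the first inequality of (7) and sum over $b$. This gives $4t_0/N\le\sum_bt_b/N^2\le9t_0/(4N)$, so $t_0=0$. ∎

Weights are positive definite, so any weights in the class misclassify some test point. This proves $E_\bullet\le\gamma$.

### C.3 Uniformity over ill-conditioned weights

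Data-dependent weights could be so ill-conditioned that they exploit small errors in the estimated centers. The next lemma rules this out.

**Lemma 7.** *There are $\eta>0$ and finite sets $F_a\subset O_a$ with the following property. Take any centers $\hat\theta_a$ within $\eta$ of $\theta_a$, any weights in the class, and any permutation $\sigma$. Put $\hat S_a(x)=\|x-\hat\theta_a\|^2_{M_a}$. Then there are $a$ and $x\in F_a$ such that $\hat S_{\sigma(a)}>\min_l\hat S_l$ at every point within $2\eta$ of $x$.*

*Proof.* Suppose not. For each $j$, take $\eta=1/j$ and let $F_a$ consist of the first $j$ terms of a dense sequence in $O_a$. We obtain a sequence of counterexamples, whose index $j$ we suppress. Passing to a subsequence, we may assume that $\sigma$ is constant. We use two observations.

1. If positive multiples of $\hat S_l-\hat S_{\sigma(a)}$ converge coefficientwise to $g$, then $g\ge0$ on $O_a$. Indeed, each point of the dense sequence is a limit of points at which $\hat S_{\sigma(a)}$ is minimal.
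2. A local extremum of a polynomial of degree at most two is a global one.

*The permutation is the identity.* Otherwise, let $a$ range over a nontrivial cycle of $\sigma$ and put $f_a=\hat S_a-\hat S_{\sigma(a)}$. These polynomials sum to zero, and $f_a(\hat\theta_a)<0$ for large $j$. Divide them all by the largest modulus of their coefficients, and extract limits $g_a$, which are not all zero.

We have $g_a\ge0$ on $O_a$ and $g_a(\theta_a)\le0$. So $g_a$ has a local minimum equal to zero, and $g_a\ge0$ everywhere. Since the $g_a$ sum to zero, they all vanish, a contradiction.

*Limiting seminorms.* Now put $f_b=\hat S_b-\hat S_0$ for $b\in[N]$. Multiply all the weights by a common factor so that the largest coefficient among the $f_b$ has modulus one. Extract limits $g_b$, which are not all zero. Then $g_b\ge0$ on $O_0$ and $g_b\le0$ on $O_b$.

Define a linear map $\Psi:U\to\mathbb R^{K+d}$ by $\Psi\delta_b=\hat\theta_b-\hat\theta_0$. Then $\Psi u\to u$ for all $u\in U$. The gradient $\nabla f_b(\hat\theta_b)=-2M_0\Psi\delta_b$ and the Hessian $2(M_b-M_0)$ both converge. Hence $M_a\Psi v$ converges for every $v\in U$ and $0\le a\le N$. We may therefore define positive semidefinite forms on $U$ by
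$$\langle u,v\rangle_a=\lim(\Psi u)^\top M_a\Psi v=\lim u^\top M_a\Psi v .$$

If $M_a$ is diagonal, so is this form. Indeed, for $k\le N$ the quantity $(M_a\Psi e_k)_k=(1+o(1))(M_a)_{kk}$ converges, so $(M_a)_{kk}$ is bounded. For $l\ne k$ we then get $\langle e_k,e_l\rangle_a=\lim(M_a)_{kk}(\Psi e_l)_k=0$.

*The contradiction.* For $u\in U$,
$$g_b(\theta_0+u)=\lim f_b(\hat\theta_0+\Psi u)=\|u-\delta_b\|_b^2-\|u\|_0^2 .$$
Lemma 6 applies and gives $g_b(\theta_b)=-\|\delta_b\|_0^2=0$. Thus $g_b$ has a local maximum equal to zero, and $g_b\le0$ everywhere. It then vanishes on the open set $O_0$, and hence identically. This holds for every $b$, a contradiction. ∎

### C.4 Conclusion

Assume $\gamma\le1$, and take $\eta$ and $F_a$ from Lemma 7 for the rescaled model. Work on the event where Lemma 1(iii) holds, and Lemma 1(ii) holds for every $a$ and every $x\in F_a$. This event has probability $1-o(1)$ and does not involve the weights.

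Suppose that a step $y\to y'$ has both misclustering rates at most $n^{-\gamma}$. After a common relabeling, $h(y,z)\le n^{1-\gamma}$ and $h(y',\sigma\circ z)\le n^{1-\gamma}$ for some $\sigma$. The centers $\hat\theta_a(y)$ are within $\eta$ of the $\theta_a$. Let $a$ and $x$ be given by Lemma 7.

At least $3n^{1-\gamma}$ nodes of $\mathcal C_a$ have $\|Y_i-x\|<\eta$. At most $n^{1-\gamma}/2$ of them have $\|Y_i(y)-Y_i\|>\eta$. None of the others can receive the label $\sigma(a)$. This contradicts $h(y',\sigma\circ z)\le n^{1-\gamma}$. ∎

## D. Proof of Proposition 2

In a CSSBM put $\bar p=p'/K$ and $\bar q=q'/K$. Write $\tilde x$ for the covariate part of $x$. For the weights $M^{\rm LS}$,
$$S_1(x)-S_2(x)=\Big(\frac1{\bar q}-\frac1{\bar p}\Big)(x_2^2-x_1^2)+\|\tilde x-m_1\|^2-\|\tilde x-m_2\|^2. \tag{8}$$

**Part (a).** Let $m_1,m_2$ be a closest pair of means. By symmetry and concavity in $t$,
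$$D=(\sqrt{\bar p}-\sqrt{\bar q})^2+\|m_1-m_2\|^2/8 .$$
Define $x^*$ by $x_1^*=x_2^*=\sqrt{\bar p\bar q}$, $x_k^*=\bar q$ for $2<k\le K$, and $\tilde x^*=(m_1+m_2)/2$. Then $I_1(x^*)=D$ and $S_1(x^*)=S_2(x^*)$. With $\lambda=\log(\bar p/\bar q)>0$,
$$\nabla I_1(x^*)=\tfrac12\big(\lambda(e_2-e_1),\ m_2-m_1\big),\qquad\nabla(S_1-S_2)(x^*)=2\big(2\sinh(\lambda/2)(e_2-e_1),\ m_2-m_1\big).$$
These vectors are linearly independent, because $2\sinh(\lambda/2)>\lambda$ and $m_1\ne m_2$. Hence some point near $x^*$ has $I_1<D$ and $S_2<S_1$.

**Part (b).** Take $\bar p=1$, $m_1=0$, $m_2=\mu>0$ and $x=(0,2\mu\sqrt{\bar q},0)$. By (8), $S_1(x)-S_2(x)=\mu^2(3-4\bar q)$, which is positive for small $\bar q$. Moreover,
$$I_1(x)=1+\psi(2\mu\sqrt{\bar q},\bar q)\to1\qquad\text{as }\bar q\to0,$$
whereas $D\ge\mu^2/8$. Since $\mu$ is arbitrary, the infimum is zero.

**Part (c).** Take equal proportions, and group the communities into the pairs $\{1,2\}$ and $\{3,4\}$. For $\chi=(0,1,0,1)$ and $\omega\ge3$, define the symmetric array
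$$\theta_{ak}=1+\chi_a+\chi_k+\omega\,\mathbf 1\{a\text{ and }k\text{ are in the same pair}\}.$$
Then $\rho\ge\sqrt2-1$, so $D$ is bounded below uniformly in $\omega$. Also $\theta_2-\theta_1=\theta_4-\theta_3=\mathbf 1$.

Let $M_1$ be the common weight matrix and $w=M_1\mathbf 1$. Then $\sum_lw_l>0$, so the largest coordinate satisfies $w_k\ge\frac14\sum_lw_l>0$. Let $a\in\{1,3\}$ be in the same pair as $k$, and take $x=\theta_a+3e_k$. Then
$$S_a(x)-S_{a+1}(x)=6w_k-\sum_lw_l>0,$$
and $I_a(x)\le9/\omega$ by (2). Taking $\omega$ large completes the proof. ∎
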